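# Understanding When Sampler Stochasticity Explores: A Schwarz–Pick Law for Diffusion RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) draws diffusion rollouts from an SDE sampler, whose stochasticity $\eta$ is raised to make them explore. For a model with exact scores, every $\eta$ gives the same output law. What changes is the **in-group variance**, the share of reward variance that remains among rollouts with a common seed. We determine all the ways in which it can depend on $\eta$. For every regular data law and reward, it equals $1-\|F(\eta^2)\|^2$ for a holomorphic map $F$ from the right half-plane to a Hilbert ball. Conversely, every such curve is a limit of curves of ordinary Variance Exploding (VE) or Variance Preserving (VP) models. In particular, multiplying $\eta$ by $\lambda>1$ changes the in-group variance by a factor between $\lambda^{-2}$ and $\lambda^2$, and both ends are sharp. The seed can explain almost none of the reward variance at $\eta=1$ and 99% of it at $\eta=20$. This reversal depends on where the rollouts branch. For levels at least 1, if the less stochastic sampler branches at $1-\varepsilon$ times the noise variance of the other, the worst loss factor has exact order $\min\{\lambda^2,\log(1/\varepsilon)\}$. No bound depends on the dimension or on a Lipschitz constant.

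## 1 Introduction

Policy-gradient methods for diffusion models need random trajectories (Black et al., 2024). DanceGRPO and MixGRPO start a group of rollouts from one seed and learn from the reward differences within the group (Xue et al., 2025; J. Li et al., 2025). The randomness comes from a family of samplers indexed by $\eta$, in which $\eta=0$ is the probability-flow ODE and $\eta=1$ is the reverse SDE behind DDPM.

Sheng et al. (2025) take this family beyond $\eta=1$, using the gDDIM scheme of Zhang et al. (2023). They treat exploration as the benefit of a large $\eta$, and they bound its cost, the reward gap between SDE training and ODE inference. Their experiments compare $\eta\in\{1,1.2,1.5\}$.

We examine the benefit. Because all these samplers have the same marginals, a larger $\eta$ reaches no new outputs. It could still loosen the tie between an output and its seed, which raises the question:

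> **Does a more stochastic sampler make the reward depend less on the seed? If not, what can the dependence on $\eta$ look like?**

Write $D_\eta$ for the in-group share of the reward variance and $m_\eta=\sqrt{1-D_\eta}$ for the seed correlation. Our answer has three parts.

- **Theory.** We characterize the curves $\eta\mapsto m_\eta$ up to locally uniform approximation (Theorem 3.1). For two levels the only constraint is
$$|\operatorname{artanh}m_\eta-\operatorname{artanh}m_\xi|\le|\log(\xi/\eta)|,$$
which is symmetric between raising and lowering the noise.
- **Methodology.** We show that an isotropic diffusion model in high dimension can simulate one with a separate noise rate in each direction, simultaneously for all $\eta$ in a compact range (Proposition B.1). The sampler then acts as a programmable linear filter.
- **Robustness.** For $1\le\eta\le\xi$, level $\xi$ explores at least $1/14$ as much as level $\eta$, provided that it branches at twice the noise variance. We find the sharp order for every smaller margin (Theorem 4.1).

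**Related Literature.** The sampler is the probability-flow ODE plus Langevin dynamics at speed $\eta^2$ (Karras et al., 2022), which suggests that forgetting increases with $\eta$. Strasman et al. (2026) and Chen et al. (2026) prove forgetting estimates for reverse diffusions. These bound the remaining memory from above, whereas we ask how the memories at different levels constrain one another. Empirically, S. S. Li et al. (2026) report that uniformly increasing the exploration noise can hurt GRPO.

The closest mathematical work concerns Glauber dynamics. Extra updates cannot delay mixing in a monotone spin system started from an extremal state (Peres and Winkler, 2013), but Holroyd (2011) gives other systems in which they do. His examples insert an update into a freely chosen sequence. Here the heat equation dictates the sequence, and $\eta$ speeds up all of it. To our knowledge, neither the characterization nor the sharp comparisons below were known.

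Several tools are borrowed. We use the lurking-isometry proof of Pick's theorem (Agler and McCarthy, 2002) and the factorization of lossless filters (Vaidyanathan, 1993). The embedding uses the idea that a Laplace eigenfunction with nearly constant gradient length is nearly Gaussian (Meckes, 2009). Dragging a vector by slowly turning projections is familiar from the quantum Zeno effect (Aharonov and Vardi, 1980).

**Organization of the paper.** Section 2 fixes the setting. Section 3 states the characterization and Section 4 the robust comparison. Section 5 evaluates the bounds at the levels used by Sheng et al., and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Forward-Backward Diffusion Models

A deterministic rescaling of space and time, which preserves $\eta$, turns any VE or VP forward process into
$$X_t=X_0+B_t,\qquad X_0\sim p_{\rm data},\qquad 0\le t\le T.$$
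Thus $T<\infty$ is the noise variance, in data units, at which the rollouts branch. Let $p_t$ be the density of $X_t$ and $s_t=\nabla\log p_t$. The sampler with stochasticity $\eta>0$ is
$$dY_\tau=\frac{1+\eta^2}{2}\,s_{T-\tau}(Y_\tau)\,d\tau+\eta\,dB_\tau,\qquad Y_0\sim p_T. \tag{1}$$
It satisfies $Y_\tau\sim p_{T-\tau}$ for every $\eta$ (Zhang et al., 2023). We call $Y_0$ the *seed*.

**Assumption 2.1.** The law $p_{\rm data}$ has finite moments of all orders, and $p_t(x)$ is smooth and positive on $[0,T]\times\mathbb R^d$. The reward $r$ is smooth and nonconstant. Each spatial derivative of $s_t$ and $r$ of order at least one is bounded.

A *model* is a pair $(p_{\rm data},r)$ satisfying this assumption, in any dimension. The assumption justifies Kolmogorov's equation and integration by parts. Its bounds never enter our inequalities.

### 2.2 Exploration in Diffusion RLHF

**Definition 2.1.** The *in-group variance* and the *seed correlation* are
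$$D_\eta(T)=\frac{\mathbb E\operatorname{Var}(r(Y_T)\mid Y_0)}{\operatorname{Var}r(Y_T)},\qquad m_\eta(T)=\sqrt{1-D_\eta(T)}.$$
We write $D_\eta(t)$ and $m_\eta(t)$ when the sampler starts from $p_t$, and omit the argument when it is $T$.

An affine change of $r$ affects neither quantity, so we normalize $r$ to have mean 0 and variance 1.

The quantity $D_\eta$ is the expected sample variance of a GRPO group with a shared seed. It also measures how much fine-tuning can initially gain. With a pathwise KL penalty of weight $\beta$ and a fixed seed law, the optimal policy tilts the output law given the seed by $e^{r/\beta}$ (Domingo-Enrich et al., 2024, Section 4.2). For bounded $r$, expanding this tilt gives a mean reward gain of $D_\eta/\beta+O(\beta^{-2})$.

*Remark.* A MixGRPO window fits this setting. Take the state at the start of the window as the seed and the marginal at its end as $p_{\rm data}$, and compose $r$ with the remaining ODE flow.

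### 2.3 Value Functions at Two Stochasticity Levels

Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ refer to $L^2(p_t)$. For real $\alpha$, consider the equation
$$\partial_tU=\frac\alpha2\,\Delta U+\frac{1+\alpha}{2}\,s_t\cdot\nabla U. \tag{2}$$
The value function $V^\eta_t(x)=\mathbb E[r(Y_T)\mid Y_{T-t}=x]$ solves (2) with $\alpha=\eta^2$ and $V_0^\eta=r$. Its spatial derivatives are bounded, and $m_\eta(t)=\|V_t^\eta\|_t$. The case $\alpha=-1$ is the backward heat equation.

**Lemma 2.1.** *Let $U$ and $W$ solve (2) with parameters $\alpha$ and $\alpha'$, and have bounded first and second spatial derivatives. Then*
$$\frac{d}{dt}\langle U_t,W_t\rangle_t=-\frac{\alpha+\alpha'}{2}\,\langle\nabla U_t,\nabla W_t\rangle_t .$$

*Proof.* Put $\mathcal M=\partial_t-\frac12s_t\cdot\nabla$ and $L=\Delta+s_t\cdot\nabla$. Then (2) reads $\mathcal MU=\frac\alpha2LU$. Since $\partial_tp_t=\frac12\nabla\cdot(p_ts_t)$,
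$$\frac d{dt}\int UWp_t=\int\mathcal M(UW)\,p_t=\frac\alpha2\langle LU,W\rangle_t+\frac{\alpha'}2\langle U,LW\rangle_t.$$
Both inner products on the right equal $-\langle\nabla U,\nabla W\rangle_t$. ∎

In particular,
$$1-\langle V_t^\eta,V_t^\xi\rangle_t=\frac{\eta^2+\xi^2}{2}\int_0^t\langle\nabla V_u^\eta,\nabla V_u^\xi\rangle_u\,du,
\qquad D_\eta(t)=\eta^2\int_0^t\|\nabla V_u^\eta\|_u^2\,du. \tag{3}$$
Hence $D_\eta(t)$ is nondecreasing in $t$ and positive for $t>0$.

## 3 Theory on the in-group variance

### 3.1 VE/VP with a Gaussian target

For Gaussian data the usual intuition is right. Let the covariance have eigenvalues $\lambda_i$. In its eigenbasis, (1) splits into scalar linear equations, and the $i$-th coordinates of the seed and the output have correlation $(1+T/\lambda_i)^{-\eta^2/2}$. If $\hat r_{\mathbf k}$ are the Hermite coefficients of $r$, Mehler's formula gives
$$m_\eta^2=\sum_{\mathbf k\ne0}\hat r_{\mathbf k}^{\,2}\prod_i(1+T/\lambda_i)^{-k_i\eta^2}.$$
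So $D_\eta$ increases strictly with $\eta$, whatever the reward.

### 3.2 VE/VP with a general target

**Definition 3.1.** A *Schur curve* is a function $\eta\mapsto\|F(\eta^2)\|$ on $(0,\infty)$, where $F$ is a holomorphic map from $\{\operatorname{Re}z>0\}$ to the closed unit ball of a complex Hilbert space.

Our main result identifies the seed correlations as a dense subset of the Schur curves. It is proved in Appendix C.1.

**Theorem 3.1.** *Fix $T>0$.*

1. *For every model, $\eta\mapsto m_\eta$ is a Schur curve.*
2. *For every Schur curve $m$, compact set $I\subset(0,\infty)$ and $\delta>0$, there is a model with bounded reward such that $|m_\eta-m(\eta)|\le\delta$ for all $\eta\in I$.*

For two levels, this says that Fisher's $z$-transform of the seed correlation is 1-Lipschitz in $\log\eta$, and that nothing more holds in general. See Appendix C.2 for the proof.

**Corollary 3.1.** *Let $0<\eta<\xi$. Every model satisfies*
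$$|\operatorname{artanh}m_\xi-\operatorname{artanh}m_\eta|\le\log\frac\xi\eta, \tag{4}$$
*and every pair in $[0,1)^2$ satisfying (4) is a limit of pairs $(m_\eta,m_\xi)$. Moreover, over all models,*
$$\inf\frac{D_\xi}{D_\eta}=\frac{\eta^2}{\xi^2},\qquad\sup\frac{D_\xi}{D_\eta}=\frac{\xi^2}{\eta^2}.$$

Two choices of $F$ show how far a general target can be from the Gaussian case.

- **Any level can be the most exploratory.** For $F(z)=(z-\eta_*^2)/(z+\eta_*^2)$, the limiting curve is
$$D_\eta=\left(\frac{2\eta\eta_*}{\eta^2+\eta_*^2}\right)^2,$$
which peaks at $\eta_*$. For $\eta_*=1$ it has $D_1=1$ and $D_{20}<0.01$.
- **Exploration can vanish and return repeatedly.** Take $F(z)=\prod_{j=1}^n(z-K^{2j})/(z+K^{2j})$. It vanishes at each $K^{2j}$ and has modulus at least $\big(\frac{K-1}{K+1}\big)^n$ at each $K^{2j+1}$. Thus, in a single model, $D_\eta$ can alternate between values above $1-\delta$ and below $\delta$ any finite number of times.

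### 3.3 How noise can preserve the seed

Suppose for a moment that the data are a standard Gaussian in the plane, and that the forward process adds a little noise along a slowly turning direction. At large $\eta$, the Langevin part of the sampler resamples the current direction completely and leaves the perpendicular one alone. On linear rewards, it acts as a sequence of orthogonal projections.

Now $n$ projections that turn through a right angle in equal steps rotate a vector while shrinking it only by the factor $\cos^n(\pi/2n)\to1$. A strong sampler can therefore carry one coordinate of the seed into the other coordinate of the output. A weak sampler cannot.

Finally, let the forward process end by adding heavy noise to the rewarded coordinate. At $\eta=1$ the reward is then nearly independent of the seed. At large $\eta$ it nearly copies the seed's other coordinate.

This picture uses anisotropic noise. Proposition B.1 reproduces it under isotropic noise, by storing the coordinates in sums of sinusoids with different frequencies.

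## 4 Sharp bound with a margin in the branching time

In our examples, the turning takes place in ever shorter intervals just below $T$. The next theorem shows that a large reversal always depends this delicately on the branching time. The proof is in Appendix D.

**Theorem 4.1.** *Let $1\le\eta\le\xi$ and $0<\varepsilon\le\frac12$. Every model satisfies*
$$D_\eta\big((1-\varepsilon)T\big)\le\min\left\{\frac{\xi^2}{\eta^2},\ 14\left\lceil\log_2\frac1\varepsilon\right\rceil\right\}D_\xi(T). \tag{5}$$
*Conversely, there is a universal $c>0$ such that, for all such $\eta,\xi,\varepsilon$ and all $T>0$, some model satisfies*
$$D_\eta\big((1-\varepsilon)T\big)\ge c\,\min\left\{\frac{\xi^2}{\eta^2},\ \log_2\frac1\varepsilon\right\}D_\xi(T). \tag{6}$$

Taking $\varepsilon=\frac12$ gives $D_\xi(T)\ge D_\eta(T/2)/14$, however large $\xi$ is. In this form, the claim that high stochasticity explores holds for every model.

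## 5 Numerical illustration

Table 1 evaluates Corollary 3.1 at the levels compared by Sheng et al. (2025). The entries come from the formula, and we ran no experiments.

| $D_1$ | Range of $D_{1.2}$ | Range of $D_{1.5}$ |
|---|---|---|
| 1.00 | 0.967 to 1 | 0.852 to 1 |
| 0.75 | 0.611 to 0.877 | 0.450 to 0.980 |
| 0.19 | 0.136 to 0.262 | 0.089 to 0.379 |

**Table 1:** Sharp ranges of the in-group variance, given its value at $\eta=1$. Models approach every endpoint.

Sheng et al. find that $\eta=1.2$ generally trains best. Section 3.2 shows that the first-order RLHF gain can have such an interior maximum with no score error and no discretization error. We do not claim that this mechanism causes their observation.

## 6 Conclusion and Further Directions

Raising the stochasticity can reduce the in-group variance by exactly as large a factor as it can increase it. Up to approximation, the only universal constraint is that the seed correlation be a Schur curve. For levels at least 1, a margin in the branching time restores monotonicity up to a sharp logarithmic factor.

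These results concern exact scores in continuous time, and hence the idealized start of fine-tuning. The extremal models are high-dimensional and built for the purpose. It remains open which curves occur in a fixed dimension or for log-concave data, and how close trained image models come to the bounds.

## Appendix A. Lemmas on Linear Dynamics

Throughout the appendices, $I\subset(0,\infty)$ is compact.

**Lemma A.1.** *Every Schur curve is a uniform limit on $I$ of functions*
$$\eta\mapsto\big|e^{-\eta^2b_db_d^\top}\cdots e^{-\eta^2b_1b_1^\top}u\big|,\qquad u,b_1,\dots,b_d\in\mathbb R^n,\quad|u|=1, \tag{7}$$
*where $n$ and $d$ may vary.*

*Proof.* The set $\{F(\eta^2):\eta\in I\}$ is compact. After a projection that changes it arbitrarily little, we may therefore assume that $F$ takes values in some $\mathbb C^k$.

Put $F^\#(z)=\overline{F(\bar z)}$ and replace $F$ by $\big(\frac{F+F^\#}2,\frac{F-F^\#}{2i}\big)$. The new map has squared norm $\frac12(|F|^2+|F^\#|^2)\le1$. On the positive axis it is real and has the same norm as before.

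For $h>0$, the function $F_h(\omega)=F((1+h^2-\omega)/h)$ is holomorphic near the closed unit disc and has real Taylor coefficients. As $h\to0$, $F_h(e^{-h\eta^2})\to F(\eta^2)$ uniformly on $I$. Fix a small $h$, truncate the Taylor series, and shrink the result slightly. This gives a real vector polynomial $P^\circ$ with $|P^\circ|\le1$ on the unit circle, such that $P^\circ(e^{-h\eta^2})$ approximates $F(\eta^2)$.

By the Fejér–Riesz theorem, a nonnegative cosine polynomial is the squared modulus of a real polynomial on the circle. Applying this to $1-|P^\circ|^2$ gives a real scalar polynomial $q$ such that $P=(P^\circ,q)$ has norm 1 on the circle.

Write $P(\omega)=\sum_{j\le J}P_j\omega^j$ with $P_J\neq0$, and suppose $J\ge1$. The $J$-th Fourier coefficient of $|P|^2$ vanishes, so $P_J\cdot P_0=0$. Let $\Pi$ be the orthogonal projection onto the line through $P_J$. Then
$$(\mathrm{Id}-\Pi+\omega^{-1}\Pi)P(\omega)$$
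is a real polynomial of degree at most $J-1$, again with norm 1 on the circle. By induction, $P$ is a product of factors $\mathrm{Id}-\Pi+\omega\Pi$ applied to a real unit vector $u$.

At $\omega=e^{-h\eta^2}$, each factor equals $e^{-\eta^2bb^\top}$ with $bb^\top=h\Pi$. One more factor, with $b$ a large multiple of the last basis vector, removes the coordinate $q$ up to an arbitrarily small error. ∎

**Definition A.1.** A *linear system* consists of a unit vector $u\in\mathbb R^n$, vectors $a_1,\dots,a_d\in\mathbb R^n$, and functions $g_k(t)=g_k(0)e^{\ell_kt}$ with $g_k(0),\ell_k>0$. It defines
$$G_t=\sum_kg_k(t)\,a_ka_k^\top,\qquad\Sigma_t=\mathrm{Id}+\int_0^tG,\qquad c'=-\frac{1+\eta^2}2\,\Sigma^{-1}Gc,\quad c(0)=u. \tag{8}$$
Its seed correlation is $\bar m_\eta(t)=(c^\top\Sigma c)^{1/2}$. Differentiation gives
$$1-\bar m_\eta(t)^2=\eta^2\int_0^tc^\top Gc. \tag{9}$$

**Lemma A.2.** *Every function (7) is a uniform limit on $I$ of functions $\bar m_\eta(T)$.*

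*Proof.* First replace the $g_k$ in (8) by nonnegative functions $\tilde g_k$ of integral 1, supported on disjoint intervals in increasing order. Let $Q$ solve $Q'=-\frac12QGQ^\top Q$ with $Q(0)=\mathrm{Id}$. Then $Q^\top Q=\Sigma^{-1}$, because both sides solve $Z'=-ZGZ$ from the identity. Writing $c=Q^\top w$, we get
$$w'=-\frac{\eta^2}2QGQ^\top w,\qquad\bar m_\eta=|w|.$$

On the $k$-th interval, $v=Qa_k$ satisfies $v'=-\frac12\tilde g_k|v|^2v$. It keeps its direction, and if it starts at $v_k$ then
$$\frac12\int\tilde g_k|v|^2=\frac12\log(1+|v_k|^2).$$
Since $Q$ is invertible, we can choose the $a_k$ successively so that $v_k$ is parallel to $b_k$ and $|v_k|^2=e^{2|b_k|^2}-1$. The $k$-th interval then multiplies $Q$ by $e^{-b_kb_k^\top}$ and $w$ by $e^{-\eta^2b_kb_k^\top}$. This realizes (7) exactly, and the $a_k$ do not depend on the choice of the $\tilde g_k$.

Now take $g_k(t)=\ell_ke^{-\ell_k(T-t)}$ with $\ell_k=K^{2k}$. Let $\tilde g_k$ be its normalized restriction to $\{K^{-2k-1}<T-t<K^{-2k+1}\}$. For large $K$ these intervals lie in $[0,T]$, are disjoint and are correctly ordered. Moreover, $\|g_k-\tilde g_k\|_{L^1}\to0$ as $K\to\infty$.

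Since $\Sigma\succeq\mathrm{Id}$ in both systems, their coefficient matrices $\Sigma^{-1}G$ stay bounded in $L^1$, and their difference tends to zero in $L^1$. Gronwall's inequality finishes the proof. ∎

## Appendix B. An Embedding Proposition

**Proposition B.1.** *For every linear system and $\delta>0$, there is a model with bounded reward such that $|m_\eta(t)-\bar m_\eta(t)|\le\delta$ for all $\eta\in I$ and $t\in[0,T]$.*

*Proof.* All approximations below are uniform in $\eta\in I$ and $t\in[0,T]$.

**Step 1: a Gaussian model with unequal rates.** Append zero vectors $a_k$ until $d\ge n$, and regard $\mathbb R^n$ as a subspace of $\mathbb R^d$. By continuous dependence in (8), we may perturb the $a_k$ so that the matrix $A=(a_1,\dots,a_d)$ is invertible.

Consider the forward process $dZ=\sum_k\sqrt{g_k}\,a_k\,dB^k$ with $Z_0\sim\mathcal N(0,\mathrm{Id})$. Its covariance is $\Sigma_t$. Its marginal-preserving $\eta$-sampler has drift $-\frac{1+\eta^2}2G\Sigma^{-1}z$ and noise covariance $\eta^2G$. The reward $u\cdot z$ therefore has value function $c(t)\cdot z$ and seed correlation $\bar m_\eta(t)$.

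In the coordinates $y_k=(\ell_k/g_k(t))^{1/2}(A^{-1}z)_k$, the forward process becomes
$$dy=-\tfrac12\Omega y\,dt+\Omega^{1/2}dB,\qquad\Omega=\operatorname{diag}(\ell_k).$$
Let $\gamma$ be the standard Gaussian law, and put $\mathcal A=\sum_k\ell_k(\partial_k^2-y_k\partial_k)$. For a data law $f_0\gamma$, write the marginals as $f_t\gamma$. The sampler has drift $-\frac{\eta^2}2\Omega y+\frac{1+\eta^2}2\Omega\nabla\log f_t$ and noise covariance $\eta^2\Omega$. The density ratio and the value function $v$ solve
$$\partial_tf=\tfrac12\mathcal Af,\qquad\partial_tv=\frac{\eta^2}2\mathcal Av+\frac{1+\eta^2}2\,\nabla\log f\cdot\Omega\nabla v. \tag{10}$$
So far, the data law is a nondegenerate Gaussian $\mu=f^*\gamma$ and the reward is linear.

**Step 2: truncation.** Replace the reward by a function $\bar r\in C_c^\infty$ close to it in $L^2(\mu)$. Conditional expectation is an $L^2$ contraction, so the seed correlation changes arbitrarily little. Fix $\bar r$.

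Next let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported, and equal to 1 on a large ball. Put $f_0=(f^*)^\chi/C_\chi$, where $C_\chi$ makes $\nu=f_0\gamma$ a probability law. Since $(f^*)^\chi\le1+f^*$, dominated convergence shows that, as the ball grows, $C_\chi\to1$ and
$$\mathrm{KL}(\mu\|\nu)=\int(1-\chi)\log f^*\,d\mu+\log C_\chi\to0.$$

We compare the two samplers as in Song et al. (2021). Let $k(t)=\mathrm{KL}(\mu_t\|\nu_t)$. De Bruijn's identity gives $k'=-\frac12\int|\Omega^{1/2}\nabla\log(\mu_t/\nu_t)|^2d\mu_t$. Both samplers have Lipschitz drifts. By Girsanov's theorem, the divergence between their path laws, started at level $t$, is
$$k(t)+\frac{(1+\eta^2)^2}{4\eta^2}\big(k(0)-k(t)\big)\le\frac{(1+\eta^2)^2}{4\eta^2}\,k(0).$$
By Pinsker's inequality, the joint laws of seed and output are close in total variation.

The expected conditional variance of $\bar r$ is the minimum of $\mathbb E(\bar r(\text{output})-\psi(\text{seed}))^2$ over $|\psi|\le\|\bar r\|_\infty$. It is therefore Lipschitz in total variation, as is the variance of $\bar r$. So the seed correlation again changes arbitrarily little.

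Fix $f_0$, and let $f,v$ solve (10) with $v_0=\bar r$. The function $f_0$ is smooth, positive, and constant outside a compact set. Hence $f_t$ is bounded above and away from zero, and $f_t$, $v_t$ and their spatial derivatives are uniformly bounded.

**Step 3: an isotropic model.** On $\mathbb R^{dN}$, define
$$y_k(x)=\sqrt{\frac2N}\,\sum_{i=1}^N\sin\big(\sqrt{\ell_k}\,x_{k,i}\big),\qquad e_k(x)=\frac{\ell_k}N\sum_{i=1}^N\cos\big(2\sqrt{\ell_k}\,x_{k,i}\big).$$
Then $\Delta y_k=-\ell_ky_k$, the gradients $\nabla y_k$ are orthogonal, and $|\nabla y_k|^2=\ell_k+e_k\le2\ell_k$. Thus, for smooth $\psi$,
$$\Delta(\psi\circ y)=(\mathcal A\psi)\circ y+\sum_ke_k\,(\partial_k^2\psi)\circ y. \tag{11}$$

Let $\varphi_t$ be the density of $\mathcal N(0,(N^2+t)\mathrm{Id})$ on $\mathbb R^{dN}$. As $N\to\infty$, three facts hold under $\varphi_t$:

- $e_k\to0$ in $L^2$, because the cosines are independent with mean $e^{-2\ell_k(N^2+t)}$.
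- $\mathbb E|\nabla\log\varphi_t|^2=dN/(N^2+t)\to0$.
- The law of $y$ tends to $\gamma$ in the bounded-Lipschitz metric, by the central limit theorem.

Take
$$p_{\rm data}\propto\varphi_0\cdot(f_0\circ y),\qquad r=\bar r\circ y,$$
leaving $r$ unnormalized for now. Then $p_t\propto\varphi_t\Phi_t$, where
$$\Phi_t(x)=\mathbb E\,(f_0\circ y)\big(\kappa x+\sqrt{\kappa t}\,\mathcal N(0,\mathrm{Id})\big),\qquad\kappa=\frac{N^2}{N^2+t}.$$
This formula verifies Assumption 2.1. It also shows that $\Phi_t$ lies between the bounds of $f_0$. The norms of $L^2(p_t)$ and $L^2(\varphi_t)$ are therefore equivalent, uniformly in $N$.

**Step 4: convergence of the score.** We have $\partial_t\Phi=\frac12\Delta\Phi+\nabla\log\varphi_t\cdot\nabla\Phi$. By (10) and (11), the difference $E=\Phi-f\circ y$ satisfies $E_0=0$ and
$$\partial_tE=\tfrac12\Delta E+\nabla\log\varphi_t\cdot\nabla E+\rho,$$
where
$$\rho=\tfrac12\sum_ke_k(\partial_k^2f)\circ y+\nabla\log\varphi_t\cdot\nabla(f\circ y).$$
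By Step 3, $\rho\to0$ in $L^2(\varphi_t)$. Integration by parts gives
$$\frac d{dt}\int E^2\varphi_t=-\int|\nabla E|^2\varphi_t+2\int E\rho\,\varphi_t.$$
Since $E$ is uniformly bounded, both $\sup_t\int E^2\varphi_t$ and $\int_0^T\!\int|\nabla E|^2\varphi_t$ tend to zero. Now
$$s_t-\nabla\log(f\circ y)=\nabla\log\varphi_t+\frac{\nabla E}{\Phi}-\frac{E\,\nabla(f\circ y)}{\Phi\cdot(f\circ y)},$$
and so
$$\int_0^T\|s_t-\nabla\log(f_t\circ y)\|_t^2\,dt\to0. \tag{12}$$

**Step 5: convergence of the value function.** Put $U=v\circ y$, so that $|\nabla U|$ is uniformly bounded. By (10) and (11), the residual $R=\frac{\eta^2}2\Delta U+\frac{1+\eta^2}2s_t\cdot\nabla U-\partial_tU$ equals
$$\sum_ke_k\Big(\frac{\eta^2}2\partial_k^2v+\frac{1+\eta^2}2\,\partial_k\log f\;\partial_kv\Big)\circ y+\frac{1+\eta^2}2\big(s_t-\nabla\log(f\circ y)\big)\cdot\nabla U.$$
Step 3 and (12) give $\int_0^T\|R_t\|_t\,dt\to0$.

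Apply Itô's formula to $U$ along (1). Since $U_0=r$ and the sampler preserves the marginals,
$$\|V_t^\eta-U_t\|_t\le\int_0^t\|R_u\|_u\,du\to0.$$
Finally, $E\to0$ and the central limit theorem show that the variance of $U_t$ under $p_t$ tends to that of $v_t$ under $f_t\gamma$. The convergence is uniform because the functions involved are uniformly bounded and Lipschitz in $y$. The case $t=0$ gives the variance of the reward. Hence $m_\eta(t)$ converges to the seed correlation of Step 2. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.1

Part 2 follows from Lemma A.1, Lemma A.2 and Proposition B.1.

For part 1, let $\mathcal H=L^2(p_T)$, and let $\mathcal K$ be the space of vector fields in $L^2(p_t(x)\,dx\,dt)$. Take both spaces over $\mathbb C$. Put
$$\zeta_\eta=\frac{\eta^2-1}{\eta^2+1},\qquad k_\eta=\frac{1+\eta^2}2\,\nabla V^\eta\in\mathcal K.$$
Since $1-\zeta_\eta\zeta_\xi=\frac{2(\eta^2+\xi^2)}{(1+\eta^2)(1+\xi^2)}$, identity (3) becomes
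$$1+\langle\zeta_\eta k_\eta,\zeta_\xi k_\xi\rangle=\langle V_T^\eta,V_T^\xi\rangle+\langle k_\eta,k_\xi\rangle.$$
So the assignment $(1,\zeta_\eta k_\eta)\mapsto(V^\eta_T,k_\eta)$ preserves inner products. Extend it to an isometry on the closed span, and by zero on the orthogonal complement. This gives a contraction $\Gamma:\mathbb C\oplus\mathcal K\to\mathcal H\oplus\mathcal K$.

Write $\Gamma(1,k)=(h_*+Ck,\ k_*+Ek)$ with linear maps $C$ and $E$, so that $\|E\|\le1$. For $|\zeta|<1$, set
$$k(\zeta)=(\mathrm{Id}-\zeta E)^{-1}k_*,\qquad h(\zeta)=h_*+\zeta Ck(\zeta).$$
These functions are holomorphic and form the unique solution of $\Gamma(1,\zeta k)=(h,k)$. In particular, $h(\zeta_\eta)=V_T^\eta$. Contractivity gives $\|h\|^2+\|k\|^2\le1+|\zeta|^2\|k\|^2$, so $\|h\|\le1$. The map $F(z)=h\big(\frac{z-1}{z+1}\big)$ therefore satisfies Definition 3.1, and $\|F(\eta^2)\|=m_\eta$. ∎

### C.2 Proof of Corollary 3.1

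Applying Cauchy–Schwarz on both sides of (3) gives
$$1-m_\eta m_\xi\le\frac{\eta^2+\xi^2}{2\eta\xi}\sqrt{(1-m_\eta^2)(1-m_\xi^2)}.$$
Put $\vartheta_\eta=\operatorname{artanh}m_\eta$. The inequality says that $\cosh(\vartheta_\xi-\vartheta_\eta)\le\cosh\log(\xi/\eta)$, which is (4). Since $D_\eta=\cosh^{-2}\vartheta_\eta$ and $\log\cosh$ is 1-Lipschitz, $D_\xi/D_\eta$ lies between $\eta^2/\xi^2$ and $\xi^2/\eta^2$.

For real $\vartheta$ and $\kappa\in[-1,1]$, let $F(z)=\tanh(\vartheta+\frac\kappa2\log z)$. On the right half-plane, the imaginary part of the argument of $\tanh$ lies in $(-\frac\pi4,\frac\pi4)$, so $|F|<1$. We have $F(\eta^2)=\tanh(\vartheta+\kappa\log\eta)$, and these functions interpolate every pair satisfying (4). Theorem 3.1 approximates each of them.

Taking $\kappa=\pm1$ and $\vartheta\to\infty$ gives the two extreme ratios. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of the upper bound (5)

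The bound $\xi^2/\eta^2$ follows from Corollary 3.1 and the monotonicity of $D_\eta(t)$ in $t$.

For the logarithmic bound, put $W=V^\xi$ and $a(t)=\|\nabla W_t\|_t$. Let $P_{u,v}$ be the solution operator of (2), with $\alpha=\eta^2$, from time $u$ to time $v\ge u$. By Lemma 2.1,
$$N_{u,v}(f)^2:=\|f\|_u^2-\|P_{u,v}f\|_v^2=\eta^2\int_u^v\|\nabla P_{u,t}f\|_t^2\,dt.$$
So $N_{u,v}$ is a seminorm bounded by $\|\cdot\|_u$, and $D_\eta(t)=N_{0,t}(r)^2$.

**One interval.** Fix $u\le v$, let $U_t=P_{u,t}W_u$, and set
$$N=N_{u,v}(W_u),\qquad e=\|U_v-W_v\|_v,\qquad q^2=\xi^2\int_u^va^2,\qquad b^2=\xi^2(v-u)\,a(v)^2,$$
with $q,b\ge0$. Since $q^2=\|W_u\|_u^2-\|W_v\|_v^2$, expanding $e^2$ gives
$$N^2+e^2=q^2+2\langle W_v-U_v,W_v\rangle_v.$$

The function $h_t(x)=\mathbb E\,W_v(x+B_{v-t})$ solves (2) with $\alpha=-1$, and Jensen's inequality gives $\|\nabla h_t\|_t\le a(v)$. Using $U_u=W_u$, Lemma 2.1, Cauchy–Schwarz and $1\le\eta\le\xi$, we obtain
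$$2\langle W_v-U_v,W_v\rangle_v=\int_u^v\Big[(\eta^2-1)\langle\nabla U,\nabla h\rangle_t-(\xi^2-1)\langle\nabla W,\nabla h\rangle_t\Big]dt\le bN+bq.$$
It follows that $N^2+2e^2\le3q^2+2b^2$. Hence
$$(N+e)^2\le\tfrac32(N^2+2e^2)\le\tfrac92q^2+3b^2. \tag{13}$$

**Chaining.** Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $t_0=0$. For $1\le j\le J$, let $t_j$ minimize $a$ on
$$I_j=\big[(1-2^{-j})T,\ (1-2^{-j-1})T\big].$$
Then $t_J\ge(1-\varepsilon)T$ and $t_j-t_{j-1}\le3|I_j|$. Write $N_j,e_j,q_j,b_j$ for the quantities above on $[t_{j-1},t_j]$. We have $b_j^2\le3\xi^2\int_{I_j}a^2$, so by (3),
$$\sum_jq_j^2\le D_\xi(T),\qquad\sum_jb_j^2\le3D_\xi(T).$$

The definition of the seminorms and the triangle inequality give
$$N_{t_{j-1},t_J}(W_{t_{j-1}})\le N_j+N_{t_j,t_J}(P_{t_{j-1},t_j}W_{t_{j-1}})\le N_j+e_j+N_{t_j,t_J}(W_{t_j}).$$
Iterating this and applying (13),
$$D_\eta((1-\varepsilon)T)\le D_\eta(t_J)\le J\sum_j(N_j+e_j)^2\le\tfrac{27}2\,J\,D_\xi(T).\qquad∎$$

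### D.2 Proof of the lower bound (6)

By Brownian scaling we may take $T=1$. Below, $C$ and $c$ denote positive universal constants. Put
$$n=\big\lfloor\min\{\xi^2/\eta^2,\ \log_2(1/\varepsilon)\}\big\rfloor\ge1.$$

**The system.** In $\mathbb R^2$, take $u=(1,0)$ and $a_k=(-\phi\tau_k,1)$ for $1\le k\le n+1$, where $\tau_k=\min\{k,n\}$ and $\phi>0$ is small. Set
$$g_k(t)=\xi^{-2}\,2^ke^{-2^k(1-t)}\quad(k\le n),\qquad g_{n+1}(t)=2\ell\, e^{\ell(t-1+\varepsilon)}.$$
Choose $\ell$ so large that $\int_0^{1-\varepsilon}g_{n+1}\ge1$ and $\int_0^{1-2\varepsilon}g_{n+1}\le(\xi n)^{-2}$. Put $S(t)=1+\sum_k\int_0^tg_k$.

Let $\phi\to0$ with everything else fixed. At a level $\lambda\in\{\eta,\xi\}$, the solution of (8) is $(1,\phi y)+O(\phi^2)$, where
$$y'=-\frac{1+\lambda^2}{2S}\sum_kg_k(y-\tau_k),\qquad y(0)=0.$$
By (9), $1-\bar m_\lambda(t)^2=\phi^2\mathcal D_\lambda(t)+O(\phi^3)$, with
$$\mathcal D_\lambda(t)=\lambda^2\int_0^t\sum_kg_k(y-\tau_k)^2.$$
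We will show that $\mathcal D_\eta(1-\varepsilon)\ge e^{-4}n^2$ and $\mathcal D_\xi(1)\le Cn$. Then (6) follows by fixing a small $\phi$ and applying Proposition B.1 with a small enough $\delta$.

**Level $\eta$.** Since $\tau_k\le n$, the function $S^{(1+\eta^2)/2}(n-y)$ is nondecreasing. Let $t_*\le1-\varepsilon$ be the time at which $\int_0^{t_*}g_{n+1}=\eta^{-2}$. On $[0,t_*]$ we have $S\le1+n/\xi^2+\eta^{-2}\le1+2\eta^{-2}$, and hence
$$(n-y)^2\ge n^2(1+2\eta^{-2})^{-(1+\eta^2)}\ge e^{-4}n^2.$$
The term $k=n+1$ alone now gives $\mathcal D_\eta(1-\varepsilon)\ge e^{-4}n^2$.

**Level $\xi$.** Split $[0,1]$ into the blocks
$$K_j=\{2^{-j}\le1-t\le2^{1-j}\}\quad(1\le j<n),\qquad K_n=\{1-t\le2^{1-n}\}.$$
The integral of $\xi^2g_k$ over $K_j$ is at most $2^{k-j+1}$ for $k\le j$, and at most $e^{-2^{k-j}}$ for $j<k\le n$. The blocks with $j<n$ lie in $[0,1-2\varepsilon]$, and $\tau_{n+1}=n$. Together with the choice of $\ell$, this gives
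$$\xi^2\int_{K_j}\sum_kg_k(j-\tau_k)^2\le C\qquad(1\le j\le n). \tag{14}$$

On $K_j$, let $H=S(y-j)^2$. Since $1+\xi^2\le2\xi^2$,
$$\begin{aligned}H'&=-\xi^2S'(y-j)^2-(1+\xi^2)(y-j)\sum_kg_k(j-\tau_k)\\&\le-\frac{\xi^2}2S'(y-j)^2+2\xi^2\sum_kg_k(j-\tau_k)^2.\end{aligned} \tag{15}$$
Let $H_j$ be the value of $H$ at the start of $K_j$, so that $H_1=1$.

For $j<n$ we have $S\le3$ on $K_j$, and $\xi^2\int_{K_j}S'\ge e^{-1}-e^{-2}$. By (14) and (15), $H$ is at most $e^{-c}H_j+C$ at the end of the block. Replacing $j$ by $j+1$ changes $\sqrt H$ by at most $\sqrt3$. Therefore
$$\sqrt{H_{j+1}}\le e^{-c/2}\sqrt{H_j}+C,$$
and all the $H_j$ are bounded by a universal constant.

Integrating (15) now gives $\xi^2\int_{K_j}S'(y-j)^2\le C$ for every $j\le n$. Since $(y-\tau_k)^2\le2(y-j)^2+2(j-\tau_k)^2$, each block contributes at most $C$ to $\mathcal D_\xi(1)$. Hence $\mathcal D_\xi(1)\le Cn$. ∎
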